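\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bS}{\mathbf S}
\newcommand{\bG}{\mathbf G}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{MONOTONE RELAXATION TO THE GAUSSIAN: FOURIER-BASED METRICS AND ENERGY DISTANCES ALONG THE CENTRAL LIMIT THEOREM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relative entropy between a normalized sum of i.i.d.\ random vectors and the Gaussian decreases each time a summand is added. We show that the Fourier-based Metrics of kinetic theory have the same property, in every dimension and without any regularity assumption. The Gabetta--Toscani--Wennberg metric of order $s$ is monotone along the central limit theorem if and only if $s\ge2$, and the Energy Distance of order $\alpha$ if and only if $\alpha\ge4$. For all positive orders, and for the whole $L^p$ family of these metrics, we find the best constant relating two consecutive sums. By contrast, no integral probability metric whose test functions have uniformly subquadratic growth is monotone.
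\end{abstract}

\textbf{Keywords.} Central Limit Theorem, Monotonicity, Fourier-based Metrics, Energy Distance, Ideal metrics, Whitening.

\section{Introduction}

A divergence is particularly useful for studying relaxation to equilibrium when it never increases along the evolution. Boltzmann's $H$-theorem gives the standard example. The central limit theorem describes a relaxation in discrete time: if $\bX_1,\bX_2,\dots$ are independent copies of a centred random vector in $\R^n$ with identity covariance, the sums
\[
\bS_N=\frac{\bX_1+\dots+\bX_N}{\sqrt N}
\]
conserve mean and energy, and converge in law to a standard Gaussian vector $\bG$. The corresponding $H$-theorem is due to Artstein, Ball, Barthe and Naor \cite{ABBN}. The relative entropy, however, is not a metric, and for discrete summands it is infinite for every $N$.

In Ref.~\cite{ABGT}, Auricchio, Brigati, Giudici and Toscani study Energy Distances $\EE_\alpha$ beyond the classical range $0<\alpha<2$. They identify them with Fourier-based Metrics, and show that they are sub-additive by convex convolution when $\alpha\ge4$. For these orders $\bS_{2N}$ is therefore at least as close to $\bG$ as $\bS_N$. This does not compare $\bS_3$ with $\bS_2$, and it suggests the following question: \emph{do the Energy Distances of order $\alpha\ge4$ decrease at every step of the central limit theorem?}

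In this paper, we prove that they do. More generally, if $\DD_{s,p}$ is the $L^p$ Fourier-based Metric of order $s>0$, with $1\le p\le\infty$, then
\begin{equation}\label{eq:intro}
\DD_{s,p}(\bS_{N+1},\bG)\le\Big(\frac{N}{N+1}\Big)^{\frac s2-1}\DD_{s,p}(\bS_N,\bG),
\end{equation}
and the constant is optimal for every $N$, $s$, $p$ and $n$ (Theorems \ref{thm:main} and \ref{thm:sharp}). The Energy Distance is the case $p=2$, $s=\alpha/2$. The case $p=\infty$, $s=2$ is a metric of Gabetta, Toscani and Wennberg \cite{GTW}, in which \emph{every} centred law with identity covariance converges monotonically to the Gaussian. To the best of our knowledge, this was not known for any of the standard probability metrics.

Inequality \eqref{eq:intro} does not follow from the formal properties of ideal metrics, since its analogue for two general sequences of sums is false. Nor does it hold frequency by frequency. Our proof follows the characteristic function along a ray. Before it can reach a frequency at which the comparison fails, it has to cross a region of the complex plane where the comparison holds with room to spare. We show that this single crossing pays for all the later failures.

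Sections \ref{sec:legacy} and \ref{sec:div} recall earlier work and the divergences under study. Section \ref{sec:powers} contains the key inequality, whose consequences are drawn in Sections \ref{sec:mono} and \ref{sec:white}.

\section{The legacy of Shannon's problem}\label{sec:legacy}

\subsection{The entropy and related functionals}

The Shannon--Stam inequality implies that the entropy of $\bS_{2N}$ is at least that of $\bS_N$. The comparison of consecutive sums, known as Shannon's problem, was settled in Ref.~\cite{ABBN} through the monotonicity of the Fisher information. The result was extended to general subset sums by Madiman and Barron \cite{MB}. Courtade, Fathi and Pananjady \cite{CFP} later proved the monotonicity of the Stein discrepancy. These functionals are not metrics, and they are infinite on lattice laws. The proofs rely on variance inequalities for conditional expectations, which play no role here.

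\subsection{Approaching the problem through a metric}

Tanaka's inequality \cite{Tan}, introduced for the Kac model, gives $W_2(\bS_{2N},\bG)\le W_2(\bS_N,\bG)$ for the quadratic Wasserstein Distance. Villani asked whether the $W_2$ distance between the normalized sums of two arbitrary centred laws decreases at every step. Schachermayer, Schmock and Teichmann \cite{SST} found a counterexample, and posed the problem again with one of the two laws Gaussian. We do not address that problem, but \eqref{eq:intro} settles its counterpart for the Fourier-based Metrics.

These metrics were introduced in Ref.~\cite{GTW} for Maxwell molecules, and were applied to the central limit theorem by Goudon, Junca and Toscani \cite{GJT}. Their integral versions go back to Baringhaus and Gr\"ubel \cite{BG}; see Ref.~\cite{Moh} for a recent study. They are ideal in the sense of Zolotarev \cite{Zol}. Hence the sequence $\delta_N=N^{s/2}\DD_{s,p}(\bS_N,\bG)$ is sub-additive, which gives
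\[
\DD_{s,p}(\bS_M,\bG)\le (N/M)^{\frac s2-1}\,\DD_{s,p}(\bS_N,\bG)\qquad\text{when $N$ divides $M$.}
\]
Our result removes the divisibility condition: it states that $\delta_N/N$ is non-increasing.

\section{The Divergences under Study}\label{sec:div}

We identify a random vector with its law, and write $\hat\mu(\bxi)=\int e^{-i\bx\cdot\bxi}d\mu(\bx)$. We call $\bX$ \emph{standardized} if it has mean zero and identity covariance. We denote by $\gamma_t$ the centred Gaussian density with covariance $t\mathbf I$, and set $\gamma=\gamma_1$. Divergences are allowed to take the value $+\infty$.

\begin{definition}[Monotonicity]
A divergence $\DD$ is \emph{monotone along the central limit theorem} if $\DD(\bS_{N+1},\bG)\le\DD(\bS_N,\bG)$ for every standardized $\bX$ and every $N\ge1$.
\end{definition}

\subsection{The Fourier-based Metrics}

\begin{definition}[Fourier-based Metrics]
For $s>0$ and $1\le p<\infty$, let
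\[
\|F\|_{s,p}=\bigg(\int_{\R^n}\frac{|F(\bxi)|^p}{|\bxi|^{n+sp}}\,d\bxi\bigg)^{1/p},
\qquad
\|F\|_{s,\infty}=\sup_{\bxi\ne0}\frac{|F(\bxi)|}{|\bxi|^s}.
\]
For $1\le p\le\infty$, we set $\DD_{s,p}(\mu,\nu)=\|\hat\mu-\hat\nu\|_{s,p}$.
\end{definition}

In the notation of Ref.~\cite{ABGT}, $\DD_{s,\infty}=\mathbb F_s$ and $\DD_{s,2}=\mathcal F_{n+2s}$. Since $\|F(c\,\cdot)\|_{s,p}=c^s\|F\|_{s,p}$ for $c>0$, every standardized $\bX\sim\mu$ satisfies
\begin{equation}\label{eq:scaling}
N^{\frac s2-1}\DD_{s,p}(\bS_N,\bG)=\Big\|\frac{\hat\mu^N-\hat\gamma^N}{N}\Big\|_{s,p}.
\end{equation}

\begin{remark}\label{rem:finite}
The Fourier transforms of $\bS_N$ and $\bG$ differ at $\bxi$ by at most $\min\{2,\,N|\hat\mu-\hat\gamma|(\bxi/\sqrt N)\}$, and $\hat\mu-\hat\gamma=o(|\bxi|^2)$ at the origin. Hence $\mathbb F_2(\bS_N,\bG)$ is finite and tends to zero for every standardized $\bX$. If $\E|\bX|^q<\infty$ for some $q\in(2,3]$, then $|\hat\mu-\hat\gamma|\le C|\bxi|^q$, and the same conclusion holds for $\DD_{s,p}$ for all $s<q$ and all $p$.
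\end{remark}

\subsection{The Energy Distances}

\begin{definition}[Energy Distances]
For $\alpha>0$, we set $\EE_\alpha=\DD_{\alpha/2,\,2}$.
\end{definition}

Suppose that $\alpha$ is not an even integer, and that $\bX$ and $\bY$ have finite moments of order $\alpha$ and equal moments up to order $\lfloor\alpha/2\rfloor$. Then $\EE^2_\alpha(\bX,\bY)$ equals, up to a positive constant depending on $n$ and $\alpha$,
\begin{equation}\label{eq:energy}
(-1)^{\lfloor\alpha/2\rfloor}\Big(2\E|\bX-\bY|^\alpha-\E|\bX-\bX'|^\alpha-\E|\bY-\bY'|^\alpha\Big),
\end{equation}
where primes denote copies and the four vectors are independent. See Ref.~\cite{SR} for $\alpha<2$ and Ref.~\cite{ABGT} for the higher orders. For even $\alpha$, expression \eqref{eq:energy} degenerates, while the Fourier expression still separates measures. Our proofs use only the latter.

\section{Comparing Consecutive Convolution Powers}\label{sec:powers}

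Throughout this section, $\varphi$ is the characteristic function of a real random variable with mean zero and variance one. For $u\ge0$ we set
\[
x=\frac{u^2}{2},\qquad g=e^{-x},\qquad \eps=1-g,\qquad A_k=\frac{|\varphi^k-g^k|}{k},
\]
and usually omit the argument $u$. We write $\varphi=\rho e^{i\eta}$ with $\rho\ge0$ and $\eta\in(-\pi,\pi]$, taking $\eta=0$ when $\varphi=0$. The only properties of $\varphi$ that we need are the standard bounds
\begin{equation}\label{eq:phi}
\rho\le1,\qquad |1-\varphi|\le x,\qquad |\varphi'(u)|\le\min\{1,u\}.
\end{equation}
We also fix a convex function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$. Both $\Psi(t)$ and $\Psi(t)/t$ are then non-decreasing.

We want to compare $A_{N+1}$ with $A_N$. For $N=1$ we have $A_2=\frac12|\varphi+g|A_1\le\frac{1+g}2A_1$. For $N\ge2$ there is no pointwise comparison, since $A_N=0<A_{N+1}$ whenever $\varphi/g$ is an $N$-th root of unity other than $1$. This already happens for $N=2$ and $\varphi(u)=\cos u$.

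In the three lemmas below $N\ge2$ is fixed, and we use the notation
\[
R=\Big(\frac\rho g\Big)^N,\qquad w=\frac{NA_N}{g^N}=|Re^{iN\eta}-1|,\qquad
\eta_0=\frac{\pi}{2N},\qquad \eta_1=\min\Big\{\frac{3\pi}{2N},\frac{2\pi}{N+1}\Big\}.
\]
Thus $\eta_1=2\pi/3$ if $N=2$, and $\eta_1=3\pi/(2N)$ if $N\ge3$.

We record two elementary facts. First, let $0\le\beta\le\pi/2$ and let $z\neq0$ and $z'$ be complex numbers. Then
\begin{equation}\label{eq:angle}
z'=0\ \text{ or }\ |\arg z'|\ge|\arg z|+\beta\qquad\Longrightarrow\qquad|z-z'|\ge|z|\sin\beta .
\end{equation}
Taking $z=1$ and using \eqref{eq:phi}, we get
\begin{equation}\label{eq:time}
\varphi=0\ \text{ or }\ |\eta|\ge\beta\qquad\Longrightarrow\qquad x\ge\sin\beta .
\end{equation}
Second, $k\sin(\pi/k)$ increases with $k\ge2$, so that
\begin{equation}\label{eq:sine}
k\sin\frac\pi k\ge2\quad(k\ge2),\qquad\qquad k\sin\frac\pi k\ge2\sqrt2\quad(k\ge4).
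\end{equation}

\subsection{The Frequencies that Gain}

Separating modulus and phase, we have $A_k^2=P_k^2+Q_k^2$, where
\[
P_k=\frac{|\rho^k-g^k|}{k}=\Big|\int_g^\rho t^{k-1}dt\Big|,\qquad
Q_k=\frac2k(\rho g)^{k/2}\Big|\sin\frac{k\eta}2\Big| .
\]

\begin{lemma}\label{lem:sector}
If $|\eta|\le2\pi/(N+1)$, then $P_{N+1}\le\max\{\rho,g\}P_N$ and $Q_{N+1}\le\sqrt{\rho g}\,Q_N$. Hence
\[
A_{N+1}\le\max\{\rho,g\}\,A_N .
\]
If, in addition, $\varphi\ne g$, then $A_{N+1}<A_N$.
\end{lemma}

\begin{proof}
The bound on $P_{N+1}$ follows from the integral formula. The bound on $Q_{N+1}$ holds because $\sin t/t$ is non-negative and decreasing on $[0,\pi]$. If $\rho\ne g$, the integral formula gives $P_{N+1}<P_N$. If $\rho=g$ and $\eta\ne0$, then $Q_N>0$ and $g<1$, so $Q_{N+1}<Q_N$.
\end{proof}

When the phase is bounded away from zero, there is a gain that does not deteriorate as $\rho\to1$.

\begin{lemma}\label{lem:gain}
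If $\eta_0\le|\eta|\le\eta_1$, then
\[
Nx\ge\sqrt2,\qquad A_N\ge\frac{g^N}{N},\qquad A_N-A_{N+1}\ge\eps\,\frac{g^N}{N}.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:time} and from \eqref{eq:sine} with $k=2N$. Since $\pi/2\le N|\eta|\le3\pi/2$, the number $c=-R\cos N\eta$ is non-negative, and $w^2=R^2+1+2c\ge1$. This is the second bound. If $\rho\le g$, the third one now follows from Lemma \ref{lem:sector}.

Let $\rho>g$, so that $R>1$, and set $\lambda=N/g^N$. Then $\lambda^2Q_N^2=2R+2c$, and squaring shows that $w\le R+c+\frac1{2R}$. Let $\Pi=\lambda^2(P_N^2-P_{N+1}^2)\ge0$. Lemma \ref{lem:sector} and the identity $1-\rho g=\eps+g(1-\rho)$ give
\[
w^2-\lambda^2A_{N+1}^2\ge(1-\rho g)(2R+2c)+\Pi\ge2\eps w-\frac\eps R+2g(1-\rho)+\Pi .
\]
Our goal is $\lambda A_{N+1}\le w-\eps$. Since $w\ge1>\eps$, it suffices to prove that
\begin{equation}\label{eq:goal}
2g(1-\rho)+\Pi+\eps^2\ge\frac\eps R .
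\end{equation}
If $1-\rho\ge\eps/2$, the left-hand side is at least $g\eps+\eps^2=\eps$, and we are done.

Otherwise $\rho>(1+g)/2\ge\sqrt g$, hence $R\ge e^{Nx/2}\ge e^{1/\sqrt2}>2$ and $\lambda P_N=R-1>1$. Moreover, since $\eps/g=e^x-1\ge x$,
\[
\lambda(P_N-P_{N+1})=\lambda\int_g^\rho t^{N-1}(1-t)\,dt
\ge\frac Ng\cdot\frac{\eps^2-(1-\rho)^2}2\ge\frac38Nx\,\eps\ge\frac{3\sqrt2}8\,\eps>\frac\eps2 .
\]
Therefore $\Pi\ge\lambda P_N\cdot\lambda(P_N-P_{N+1})\ge\eps/2\ge\eps/R$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{The Frequencies that Lose}

Next, we show that the comparison can fail only at a level comparable with $g^N/N$.

\begin{lemma}\label{lem:loss}
For every $u\ge0$,
\[
\Psi(A_{N+1})-\Psi(A_N)\le\min\Big\{\eps,\frac73g\Big\}\,\Psi\Big(\frac{g^N}{N+1}\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $A_{N+1}>A_N$. By Lemma \ref{lem:sector} we then have $|\eta|>2\pi/(N+1)\ge\pi/N$, so \eqref{eq:time} and \eqref{eq:sine} give $Nx\ge2$. Set
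\[
d=|\varphi-g|,\qquad h=1-\rho+\frac1N .
\]
The identity $\varphi^{N+1}-g^{N+1}=\varphi(\varphi^N-g^N)+g^N(\varphi-g)$ yields
\begin{equation}\label{eq:rec}
(N+1)A_{N+1}\le N\rho A_N+g^Nd .
\end{equation}
Since $A_{N+1}>A_N$, it follows that
\begin{equation}\label{eq:wh}
wh<d .
\end{equation}
Expanding the squares gives $d^2=g|1-\varphi|^2+\eps(\rho^2-g)$. Also $gx^2\le\eps^2$, because $x\le2\sinh(x/2)$. Thus, by \eqref{eq:phi},
\begin{equation}\label{eq:d}
d^2\le\eps^2+\eps(\rho^2-g)\le2\eps^2 .
\end{equation}

First, we claim that $\rho^2\le g$. If not, $r=\rho/g$ exceeds $e^{x/2}$, so $w\ge r^N-1\ge e-1>\sqrt2$. By the inequality between the arithmetic and geometric means,
\[
\frac wN\ge\frac{r^N-1}N\ge(r-1)\,r^{\frac{N-1}2}\ge(\rho-g)\,e^{x+\frac{(N-1)x}4}\ge\sqrt e\,(\rho-g)\ge\sqrt2\,(\rho-g).
\]
Hence $wh=w(1-\rho)+w/N\ge\sqrt2\,\eps\ge d$, contradicting \eqref{eq:wh}. The claim follows, and \eqref{eq:d} gives $d\le\eps$.

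Second, Bernoulli's inequality gives $\rho-g\le g(R-1)/N\le gw/N$. If $w\ge1$, then $wh\ge(1-\rho)+(\rho-g)=\eps\ge d$, again contradicting \eqref{eq:wh}. So $w<1$, and consequently
\[
h=\eps-(\rho-g)+\frac1N\ge\eps+\frac{1-g}{N}=\frac{N+1}{N}\,\eps,
\qquad\text{hence}\qquad w<\frac dh\le\frac N{N+1}.
\]
In particular $\rho\le g+g/(N+1)$, so that $d\le\rho+g\le\frac73g$.

Finally, let $\Lambda=g^N/(N+1)$. We rewrite \eqref{eq:rec} as $A_{N+1}\le\theta A_N+(1-\theta)B$, where
\[
\theta=\frac{N\rho}{N+1},\qquad B=\frac{g^Nd}{Nh}\le\Lambda,\qquad (1-\theta)B=d\Lambda .
\]
By convexity,
\[
\Psi(A_{N+1})\le\theta\Psi(A_N)+(1-\theta)\frac B\Lambda\Psi(\Lambda)\le\Psi(A_N)+d\,\Psi(\Lambda).
\]
The two bounds on $d$ conclude the proof.
\end{proof}

\subsection{The Balance between Gain and Loss}

We can now prove that $A_N$ weakly majorizes $A_{N+1}$ on every interval starting at the origin.

\begin{theorem}\label{thm:major}
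Let $\varphi$ be the characteristic function of a random variable with mean zero and variance one. For every $N\ge1$, every $T>0$ and every convex $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$,
\[
\int_0^T\Psi\bigg(\frac{|\varphi(u)^{N+1}-e^{-(N+1)u^2/2}|}{N+1}\bigg)du
\le\int_0^T\Psi\bigg(\frac{|\varphi(u)^{N}-e^{-Nu^2/2}|}{N}\bigg)du .
\]
\end{theorem}

\begin{proof}
The case $N=1$ holds pointwise, so let $N\ge2$. Consider the closed set
\[
K=\{0\}\cup\{z\in\mathbb C\setminus\{0\}:|\arg z|\ge\eta_1\}.
\]
By Lemma \ref{lem:sector}, $A_{N+1}\le A_N$ wherever $\varphi\notin K$. We may thus assume that $\varphi$ first reaches $K$ at some $u_*\in(0,T)$. We denote by $x_*,g_*,\eps_*$ the values of $x,g,\eps$ at $u_*$, and set $\Lambda_*=g_*^N/(N+1)$. We have $\eta_1\ge\pi/N$ for all $N$, and $\eta_1\ge\pi/2$ for $N\le3$. Hence \eqref{eq:time} gives
\begin{equation}\label{eq:xstar}
x_*\ge\sin\frac\pi N\ge\frac2N,\qquad\text{and}\qquad x_*\ge1\ \text{ if }N\le3 .
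\end{equation}

\textbf{The loss after $u_*$.} For $u\ge u_*$, put $y=x-x_*$. Then $du\le dy/u_*$ and $\Psi(g^N/(N+1))\le e^{-Ny}\Psi(\Lambda_*)$. By Lemma \ref{lem:loss},
\begin{align}
\int_{u_*}^T\big(\Psi(A_{N+1})-\Psi(A_N)\big)du
&\le\frac{\Psi(\Lambda_*)}{u_*}\int_0^\infty e^{-Ny}\min\Big\{1-g_*e^{-y},\frac73g_*e^{-y}\Big\}dy\nonumber\\
&\le\frac{\Psi(\Lambda_*)}{u_*}\min\Big\{\frac1N\Big(\eps_*+\frac{g_*}{N+1}\Big),\ \frac{7g_*}{3(N+1)}\Big\}.\label{eq:totalloss}
\end{align}

\textbf{The gain before $u_*$.} Let
\[
\sigma=\sin(\eta_1-\eta_0),\qquad v=\min\{1,u_*\},\qquad L=\frac{\sigma g_*}{v}.
\]
Thus $\sigma=\sin(5\pi/12)$ if $N=2$, and $\sigma=\sin(\pi/N)$ if $N\ge3$. By \eqref{eq:phi}, $\varphi$ is $v$-Lipschitz on $[0,u_*]$. Together with \eqref{eq:angle}, this gives $\sigma\le|1-\varphi(u_*)|\le vu_*$, so $L<u_*$.

Fix $t\in(0,1)$ and set $b(t)=(1-t^N)/N$. We claim that, at the point $u=u_*-tL$,
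\begin{equation}\label{eq:claim}
x\ge\frac1N,\qquad A_N\ge g^Nb(t),\qquad A_N-A_{N+1}\ge\eps g^Nb(t).
\end{equation}
Since $\varphi(u)\notin K$, we have $\rho>0$ and $|\eta|<\eta_1$. If $|\eta|\ge\eta_0$, the claim follows from Lemma \ref{lem:gain}. If $|\eta|<\eta_0$, then \eqref{eq:angle} gives
\[
\rho\,\sigma\le|\varphi(u)-\varphi(u_*)|\le vtL=t\sigma g_* ,
\]
so $\rho\le tg_*\le tg$. Therefore $A_N\ge(g^N-\rho^N)/N\ge g^Nb(t)$, and Lemma \ref{lem:sector} gives $A_N-A_{N+1}\ge\eps A_N$. Moreover, by \eqref{eq:phi} and \eqref{eq:xstar},
\[
x\ge1-\rho\ge1-g_*\ge\frac{x_*}{1+x_*}\ge\frac2{N+2}\ge\frac1N .
\]
This proves \eqref{eq:claim}.

The function $(1-e^{-x})e^{-Nx}$ decreases for $x\ge\log(1+1/N)$, hence $\eps g^N\ge\eps_*g_*^N$ at $u=u_*-tL$. Using convexity, and then $A_N\ge g_*^Nb(t)$, we obtain
\[
\Psi(A_N)-\Psi(A_{N+1})\ge(A_N-A_{N+1})\frac{\Psi(A_N)}{A_N}\ge\eps_*\,\Psi\big(g_*^Nb(t)\big).
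\]
The left-hand side is non-negative on the rest of $[0,u_*)$. Since $\int_0^1b(t)\,dt=1/(N+1)$, Jensen's inequality gives
\begin{equation}\label{eq:totalgain}
\int_0^{u_*}\big(\Psi(A_N)-\Psi(A_{N+1})\big)du\ge L\eps_*\Psi(\Lambda_*)
=\frac{\Psi(\Lambda_*)}{u_*}\,\sigma\max\{1,u_*\}\,g_*\eps_* .
\end{equation}

\textbf{The balance.} In view of \eqref{eq:totalloss} and \eqref{eq:totalgain}, it suffices to verify one of the inequalities
\begin{equation}\label{eq:final}
(N+1)\,\sigma\max\{1,u_*\}\,\eps_*\ge\frac73,
\qquad\qquad
N\sigma\max\{1,u_*\}\,g_*\ge1+\frac{g_*}{(N+1)\eps_*}.
\end{equation}

Suppose that $x_*\ge1$, so $u_*\ge\sqrt2$ and $\eps_*\ge1-1/e$. We have $(N+1)\sigma\ge2\sqrt2$. Indeed, for $N=2$ the left-hand side is $3\sin(5\pi/12)>2.89$, and for $N\ge3$ we use $\sigma\ge\sin\frac{\pi}{N+1}$ and \eqref{eq:sine}. The first inequality in \eqref{eq:final} then holds, because $4(1-1/e)>2.5$.

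Suppose that $x_*<1$. By \eqref{eq:xstar} we have $N\ge4$, and so $Nx_*\ge N\sigma\ge2\sqrt2$. The function $\max\{1,u\}e^{-u^2/2}$ is decreasing and $u_*<\sqrt2$, hence $\max\{1,u_*\}g_*\ge\sqrt2/e$. Since $g_*/\eps_*\le1/x_*$, we get
\[
N\sigma\max\{1,u_*\}\,g_*\ge\frac4e>1.4>1+\frac1{2\sqrt2}\ge1+\frac{g_*}{(N+1)\eps_*},
\]
which is the second inequality in \eqref{eq:final}.
\end{proof}

\section{Monotone Divergences}\label{sec:mono}

\subsection{The Fourier-based Metrics and the Energy Distances}

\begin{theorem}\label{thm:main}
Let $\bX$ be a standardized random vector in $\R^n$, let $s>0$ and $1\le p\le\infty$. Then the sequence
\[
N^{\frac s2-1}\,\DD_{s,p}(\bS_N,\bG),\qquad N\ge1,
\]
is non-increasing, that is, \eqref{eq:intro} holds. If $p<\infty$, $\bX$ is not Gaussian and $\DD_{s,p}(\bX,\bG)<\infty$, the sequence is strictly decreasing.
\end{theorem}

\begin{proof}
Let $\bX\sim\mu$. For a unit vector $\omega$, the function $\varphi(u)=\hat\mu(u\omega)$ is the characteristic function of $-\omega\cdot\bX$, which has mean zero and variance one. Let $A_k^\omega$ be the corresponding functions of Section \ref{sec:powers}. By \eqref{eq:scaling}, the $N$-th term of the sequence is the norm $\|\cdot\|_{s,p}$ of the function $u\omega\mapsto A_N^\omega(u)$.

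Let $p=\infty$. Given $T>0$, we apply Theorem \ref{thm:major} with $\Psi(t)=(t-m)_+$ and $m=\max_{[0,T]}A^\omega_N$. By continuity, we get $A^\omega_{N+1}(T)\le m$. Hence
\[
\frac{A^\omega_{N+1}(T)}{T^s}\le\sup_{0<u\le T}\frac{A^\omega_N(u)}{u^s},
\]
and we take the supremum over $T$ and $\omega$.

Let $p<\infty$. By polar coordinates and Tonelli's theorem, the $p$-th power of the $N$-th term is
\begin{equation}\label{eq:polar}
\int_{S^{n-1}}\int_0^\infty\frac{A_N^\omega(u)^p}{u^{1+sp}}\,du\,d\omega
=(1+sp)\int_{S^{n-1}}\int_0^\infty\frac1{T^{2+sp}}\bigg(\int_0^TA_N^\omega(u)^p\,du\bigg)dT\,d\omega .
\end{equation}
By Theorem \ref{thm:major} with $\Psi(t)=t^p$, the innermost integral does not increase when $N$ is replaced by $N+1$.

It remains to prove strictness. The innermost integral is continuous in $(T,\omega)$ and \eqref{eq:polar} is finite, so it suffices to find one pair $(T,\omega)$ at which it strictly decreases. Choose $\omega$ with $\varphi\not\equiv g$. If $N=1$, any $T$ with $\varphi(T)\ne g(T)$ will do. If $N\ge2$, there is such a $T$ with the further property that $\varphi$ avoids $K$ on $[0,T]$. Indeed, if $\varphi$ first reaches $K$ at $u_*$, then $\varphi(u_*)\ne g(u_*)$, and we take $T$ slightly smaller than $u_*$. Lemma \ref{lem:sector} then gives $A^\omega_{N+1}\le A^\omega_N$ on $[0,T]$, with strict inequality near $T$.
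\end{proof}

Together with Remark \ref{rem:finite}, this gives a monotone form of the central limit theorem under its usual hypotheses.

\begin{corollary}
For every standardized $\bX$, the sequence $\mathbb F_2(\bS_N,\bG)$ is finite, non-increasing, and tends to zero.
\end{corollary}

\begin{remark}
The Gaussian target is essential, as a classical construction shows (cf.\ Ref.~\cite{Fel}, Section XV.2a). Let $k$ be a standardized Schwartz density with $\hat k$ supported in $\{|\bxi|\le a\}$, and let $f_\pm(\bx)=k(\bx)(1\pm\cos 3ax_1)$. Then $\hat f_\pm=\hat k\pm H$, where $H\not\equiv0$ is supported in $\{|\bxi|\ge2a\}$. Thus $f_+$ and $f_-$ are probability densities with the same moments of all orders, and $\hat f_\pm^N=\hat k^N+(\pm H)^N$. Their normalized sums have the same law for even $N$ and different laws for odd $N$. Hence the distance between them is not monotone in any metric.
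\end{remark}

\subsection{The Optimal Constant and the Critical Order}

We now show that Theorem \ref{thm:main} cannot be improved. Fix an integer $m>\max\{2,s\}$ and a non-zero real function $\chi\in C_c^\infty(\R^n)$, and let $\psi=\partial_{x_1}^m\chi$. Given $\ell>0$, the function
\begin{equation}\label{eq:perturb}
f_{\ell,\tau}(\bx)=\gamma(\bx)+\tau\,\ell^{-n}\psi(\bx/\ell)
\end{equation}
is a smooth, positive and standardized probability density for all sufficiently small $\tau>0$.

\begin{theorem}\label{thm:sharp}
Let $s>0$, $1\le p\le\infty$, $M\ge2$ and $0<\delta<1$. There is a vector $\bX$ with density of the form \eqref{eq:perturb} such that $0<\DD_{s,p}(\bX,\bG)<\infty$ and
\[
\DD_{s,p}(\bS_{N+1},\bG)\ge(1-\delta)\Big(\frac N{N+1}\Big)^{\frac s2-1}\DD_{s,p}(\bS_N,\bG),\qquad 1\le N<M .
\]
Consequently, $\DD_{s,p}$ is monotone along the central limit theorem if and only if $s\ge2$, and $\EE_\alpha$ is monotone if and only if $\alpha\ge4$. Below these orders, the distance can strictly increase for any prescribed number of steps.
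\end{theorem}

\begin{proof}
The function $\hat\psi$ is Schwartz and is $O(|\bxi|^m)$ at the origin, so $0<\|\hat\psi\|_{s,p}<\infty$. If $\bX\sim\mu$ has density \eqref{eq:perturb}, then $\hat\mu=\hat\gamma+\tau\hat\psi(\ell\,\cdot)$ and $\DD_{s,p}(\bX,\bG)=\tau\ell^s\|\hat\psi\|_{s,p}$. Taylor's formula for $z^N$ on the unit disc gives
\[
\big|\hat\mu^N-\hat\gamma^N-N\tau\hat\gamma^{N-1}\hat\psi(\ell\,\cdot)\big|\le N^2\tau^2\|\psi\|_{L^1}|\hat\psi(\ell\,\cdot)| .
\]
Hence, by \eqref{eq:scaling},
\[
q_N:=\frac{N^{\frac s2-1}\DD_{s,p}(\bS_N,\bG)}{\DD_{s,p}(\bX,\bG)}\ \longrightarrow\
\frac{\|\hat\gamma^{N-1}(\cdot/\ell)\,\hat\psi\|_{s,p}}{\|\hat\psi\|_{s,p}}\qquad\text{as }\tau\to0 .
\]
This limit tends to $1$ as $\ell\to\infty$, because $0\le1-\hat\gamma^{N-1}(\bxi/\ell)\le N|\bxi|^2/(2\ell^2)$ and $|\bxi|^2\hat\psi$ has finite norm. Taking first $\ell$ large and then $\tau$ small, we get $q_N\ge1-\delta$ for all $N\le M$. Since $q_N\le1$ by Theorem \ref{thm:main}, we have $q_{N+1}\ge(1-\delta)q_N$ for $N<M$, which is the stated inequality. When $s<2$ and $\delta$ is small, its constant exceeds $1$ for all $N<M$. When $s\ge2$, monotonicity follows from Theorem \ref{thm:main}.
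\end{proof}

\subsection{Comparing with Other Divergences}

The obstruction below order two is not specific to the Fourier-based Metrics. Given a class $\mathcal C$ of Borel functions on $\R^n$, consider the integral probability metric
\[
\DD_{\mathcal C}(\mu,\nu)=\sup_{f\in\mathcal C}\Big|\int_{\R^n}f\,d(\mu-\nu)\Big| .
\]

\begin{theorem}\label{thm:ipm}
Assume that $F=\sup_{f\in\mathcal C}|f|$ is locally bounded, that $F(\bx)=o(|\bx|^2)$ at infinity, and that $\DD_{\mathcal C}$ separates probability measures with finite second moment. Then
\[
\lim_{N\to\infty}\ \sup_{\bX}\ \frac{\DD_{\mathcal C}(\bS_N,\bG)}{\DD_{\mathcal C}(\bX,\bG)}=+\infty ,
\]
where the supremum is over non-Gaussian standardized vectors. In particular, $\DD_{\mathcal C}$ is not monotone along the central limit theorem.
\end{theorem}

\begin{proof}
Take $\psi$ as above with $m=3$. The function $\psi*\gamma$ is a non-zero Schwartz function with zero integral. Its positive and negative parts, once normalized, are distinct probability densities with finite second moment. Hence there is $f_0\in\mathcal C$ with $c_0=\int f_0\,(\psi*\gamma)\,d\bx\ne0$.

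Let $N\ge2$, and let $\bX$ have density \eqref{eq:perturb} with $\ell=\sqrt N$. Then
\[
\DD_{\mathcal C}(\bX,\bG)\le\tau\kappa_N,\qquad
\kappa_N=\|\psi\|_{L^1}\sup_{\bx\in\operatorname{supp}\psi}F(\sqrt N\bx)=o(N).
\]
On the other hand, $\bS_N$ has density $(\gamma_{1/N}+\tau\psi)^{*N}$. Thus, as $\tau\to0$ with $N$ fixed,
\[
\E f_0(\bS_N)-\E f_0(\bG)=N\tau c_N+O(\tau^2),\qquad c_N=\int_{\R^n} f_0\,(\psi*\gamma_{1-1/N})\,d\bx .
\]
The supremum in the statement is therefore at least $N|c_N|/\kappa_N$. Since $\gamma_{1-1/N}\le2^{n/2}\gamma$, dominated convergence gives $c_N\to c_0$, which concludes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:ipm} covers the total variation and Kolmogorov distances, the distance $W_1$, and the maximum mean discrepancy of every bounded characteristic kernel. Its growth condition is sharp. Indeed, on centred laws the monotone metric $\mathbb F_2$ is generated by the functions $(e^{-i\bx\cdot\bxi}-1+i\bx\cdot\bxi)/|\bxi|^2$, which are bounded by $|\bx|^2/2$.
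\end{remark}

\section{The Whitened Energy Distances}\label{sec:white}

We conclude with the scale invariant divergences of Ref.~\cite{ABGT}. Let $\mathcal S$ be the Cholesky or the ZCA-cor whitening process. In both cases $\mathcal S(\bY)=W_\Sigma\bY$, where the matrix $W_\Sigma$ depends only on the covariance $\Sigma$ of $\bY$, and satisfies $W_\Sigma\Sigma W_\Sigma^T=\mathbf I$ and $W_{c\Sigma}=c^{-1/2}W_\Sigma$ for $c>0$. The whitened Energy Distance is $\EE_{\alpha,\mathcal S}(\bX,\bY)=\EE_\alpha(\mathcal S(\bX),\mathcal S(\bY))$. Centring and whitening match the first two moments, so the orders $4\le\alpha<6$ require no further matching.

\begin{corollary}
Let $4\le\alpha<6$. Let $\bY_1,\bY_2,\dots$ be i.i.d.\ centred non-Gaussian vectors with invertible covariance and a finite moment of some order $q>\alpha/2$. Then $\EE_{\alpha,\mathcal S}(\bY_1+\dots+\bY_N,\bG)$ is finite and decreases strictly to zero.
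\end{corollary}

\begin{proof}
The vectors $\bX_i=W_\Sigma\bY_i$ are standardized, $\mathcal S(\bY_1+\dots+\bY_N)=\bS_N$, and $\mathcal S(\bG)$ is a standard Gaussian vector. The conclusion follows from Theorem \ref{thm:main} and Remark \ref{rem:finite}, with $p=2$ and $s=\alpha/2$.
\end{proof}

For instance, let $\bX$ be standardized and non-Gaussian, with a finite fifth moment. By \eqref{eq:energy}, the quantity
\[
2\,\E|\bS_N-\bG|^5-\E|\bS_N-\bS_N'|^5-\E|\bG-\bG'|^5
\]
decreases strictly to zero. By Theorem \ref{thm:sharp}, this monotonicity can fail if the exponent $5$ is replaced by the classical exponent $1$.

\end{document}
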